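# The limits of noise cancellation: Lewis weights, extremal populations, and hardness in linearly decoded population codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zylberberg and Shea-Brown showed that suitable noise correlations can make linear decoding of a noisy neural population as accurate as that of a noiseless one. For a scalar stimulus, this is possible exactly when no neuron supplies more than half of the summed noise amplitudes in the readout.

We ask how far this result can be extended. We keep their setting: tuning and variances are fixed, decoding is linear, and every correlation matrix is allowed.

(1) For a $K$-dimensional stimulus, let $w$ be the largest $\ell_1$ Lewis weight of the noise-scaled readout. Cancellation is possible if $w\le 1/2$ and impossible if $w>K/(K+1)$. Examples show that both constants are optimal for every $K$. This recovers the scalar criterion and strictly strengthens the coherence theorem of Saunderson, Chandrasekaran, Parrilo and Willsky. We also find the exact worst-case residual noise above $w=1/2$, and bound the strength of the correlations required.

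(2) If each stimulus feature can be denoised separately, the fraction of readout noise that survives when all are decoded together has supremum exactly $(1-K^{-1/2})^2$. For $N$ random neurons whose noise-scaled readout gains have tail exponent $1<\alpha<2$, the cancellable dimension is of order $N^{1-1/\alpha}$ for axis-aligned readout directions and $N^{2-2/\alpha}$ for uniformly distributed ones. These are the worst and best cases among isotropic direction laws.

(3) Even for a scalar stimulus, the smallest attainable loss is NP-hard to approximate within any factor below $\pi/2$. Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates it within any constant factor.

## Author Summary

When the fluctuations of different neurons are coordinated in the right way, they cancel in a weighted sum. For one stimulus variable, a simple inequality says when this can happen. A population that encodes several variables faces a harder task, because one pattern of correlations must serve all of them. We show that a single number per neuron guarantees cancellation in any dimension, and we construct populations showing that the guarantee cannot be improved. We also show that, when cancellation fails, finding nearly optimal correlations is computationally intractable in the worst case, under standard complexity assumptions.

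## Introduction

Correlated variability can help or harm a population code [1,2]. Hu, Zylberberg and Shea-Brown [3] studied this question by optimizing over all noise correlations while fixing tuning curves and variances. They proved that the sign rule improves on independent noise, that optima lie on the boundary of the allowed region, and that the optimum often equals the noise-free performance.

Their test for noise-free performance is
$$\max_i |q_i|\le \tfrac12\sum_i |q_i|, \tag{1}$$
where $q_i$ is the readout weight of neuron $i$ times its noise standard deviation. They deduced that large random populations pass the test. Both results concern scalar stimuli, and neither says how well a population can do when (1) fails.

In higher dimensions, the problem is to decide whether a given subspace lies in the kernel of a correlation matrix. The strongest published general criterion of a simple form that we know is due to Saunderson, Chandrasekaran, Parrilo and Willsky [4]: it suffices that the subspace have coherence below $1/2$. Their constant is optimal for coherence. However, for a scalar stimulus their condition is $\max_i q_i^2<\frac12\sum_i q_i^2$, which is far more restrictive than (1).

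We first prove one criterion that contains both results, and show that its constants are optimal in every dimension. Next, we determine exactly how much can be lost by applying (1) to one feature at a time. These two results give the order of the number of dimensions that heterogeneous random populations can denoise. Finally, we prove a computational lower bound for the regime in which (1) fails.

## Results

After the problem setup, we state the multidimensional criterion (Theorem 1) and bound the correlations that it requires (Theorem 2). We then treat feature-by-feature tests (Theorem 3), random populations (Theorem 4), and computational hardness (Theorem 5). All proofs are in the Methods.

### Problem setup

A stimulus $s\in\mathbb R^K$ evokes responses $x\in\mathbb R^N$. Let $C^\mu\succ0$ be the covariance of the mean responses, let $L=\mathrm{cov}(x,s)$, and let $C^n$ be the stimulus-averaged noise covariance. The variances $C^n_{ii}>0$ are fixed. The noise correlation matrix $\rho$ may be any positive semidefinite matrix with unit diagonal.

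As in [3], the accuracy of the optimal linear estimator (OLE) is
$$I_{\rm OLE}(C^n)=\mathrm{tr}\,\big[L^T(C^\mu+C^n)^{-1}L\big].$$
The **loss** $\Delta=I_{\rm OLE}(0)-I_{\rm OLE}(C^n)$ is the extra mean squared error caused by noise.

Let $A=(C^\mu)^{-1}L$ be the noise-free readout, with rows $A_i$, and let $Q$ be the $N\times K$ matrix with rows
$$q_i=\sqrt{C^n_{ii}}\,A_i\in\mathbb R^K.$$
The noise in this readout has covariance $Q^T\rho Q$. The loss vanishes if and only if $\rho Q=0$ [3]. When such a $\rho$ exists, we call the population **cancellable**.

In Theorems 1–3 we assume that $Q$ has rank $K$ and no zero row. One can always arrange this by passing to the span of the $q_i$ and dropping neurons that are not read out. Define the **residual fraction**
$$\Phi=\min\{\phi:\ Q^T\rho Q\preceq\phi\,Q^TQ\ \text{ for some correlation matrix }\rho\}.$$
Thus one choice of correlations reduces the readout noise of every feature to at most $\Phi$ times its value under independent noise. We have $0\le\Phi\le1$, and $\Phi=0$ exactly for cancellable populations.

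### Cancellation in any dimension

The **$\ell_1$ Lewis weights** of $Q$ are the unique positive numbers satisfying
$$w_i^2=q_i^T\Big(\sum_l \frac{q_lq_l^T}{w_l}\Big)^{-1}q_i . \tag{2}$$
Their existence and uniqueness go back to Lewis [5], and they can be computed by iterating (2) [6]. They sum to $K$ and do not depend on the coordinates used for the stimulus. For $K=1$ they are $w_i=|q_i|/\sum_l|q_l|$. Write $w=\max_iw_i$ and $(z)_+=\max(z,0)$.

**Theorem 1.** *For every $K\ge1$, the following hold.*

*(a) $\Phi\le(2-1/w)_+^2$. In particular, $w\le1/2$ implies cancellability. If $w<1/2$, the cancelling correlation matrices form a convex set of dimension $\frac12(N-K)(N-K+1)-N$.*

*(b) Every cancellable population has $w\le K/(K+1)$.*

*(c) Both bounds are optimal. For each $w\in(1/2,1)$, the supremum of $\Phi$ over populations of any size with largest weight $w$ is $(2-1/w)^2$. For each $w\in(0,K/(K+1)]$, some cancellable population has largest weight $w$.*

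At $K=1$ the two thresholds coincide. We recover (1), together with the dimension $N(N-3)/2$ found in [3]. For $K\ge2$, both outcomes occur at every value of $w$ between the thresholds, so no test based on $w$ alone can say more.

The coherence used in [4] is $\nu=\max_iq_i^T(Q^TQ)^{-1}q_i$. We show in the Methods that
$$w\le\nu, \tag{3}$$
and that $w$ can be arbitrarily close to $0$ while $\nu$ is arbitrarily close to $1$. Theorem 1(a) therefore strictly strengthens the sufficient condition $\nu<1/2$.

### How strong must the correlations be?

Circuits may restrict the size of individual correlations. For a cancellable population, let $r^*$ be the least value of $\max_{i\ne j}|\rho_{ij}|$ among cancelling correlation matrices.

**Theorem 2.** *If $w\le1/2$, then*
$$\frac{w}{\sqrt{(K-w)(1-w)}}\ \le\ r^*\ \le\ \frac{2w}{(1-w)^2}.$$

For fixed $K$, the required strength is thus of order exactly $w$, whatever the population size. A gap of order $\sqrt K$ between the bounds is unavoidable. The Methods give populations with $r^*\ge w/(1-w)$, and others with $r^*\le2w/\sqrt K$.

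### Testing one feature at a time

Another way to extend (1) is to apply it to every scalar feature $y\cdot s$. Define the **dominance** of neuron $j$ by
$$t_j=\sup_{y\ne0}\frac{|q_j\cdot y|}{\sum_{i\ne j}|q_i\cdot y|}\in(0,\infty].$$
By (1), all features can be denoised separately, each with its own correlations, exactly when every $t_j\le1$. This condition is known not to imply joint cancellation (see [4,7]). The next theorem gives the exact size of the possible failure.

**Theorem 3.** *Let $\tau^2$ be the sum of the $K$ largest values of $t_j^2$. Then*
$$\Phi\le(1-1/\tau)_+^2 .$$
*For any prescribed finite positive values of the $K$ largest dominances, this bound is the supremum of $\Phi$ over populations of any size. In particular, among populations whose features can all be denoised separately,*
$$\sup\Phi=\big(1-K^{-1/2}\big)^2 .$$

A small example has four neurons, with $q_i=(2,0),(0,2),(1,1),(1,-1)$. Every feature passes (1), but the population is not cancellable. At $K=100$, every feature can pass while more than 80% of the readout noise survives every choice of correlations.

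The examples for Theorems 1 and 3 do not depend on holding the decoder fixed. They can be realized so that the ratio of the optimized OLE loss to the OLE loss under independent noise is, in the limit, at least the stated supremum (Lemma 7).

### Heterogeneous random populations

For $K=1$, independent and identically distributed amplitudes with finite positive mean are cancellable with high probability [3]. We now ask how quickly $K$ may grow with $N$.

Let $q_i=g_iu_i$, with all gains $g_i$ and directions $u_i$ independent. The gains are positive and have a fixed common law with
$$c\,x^{-\alpha}\le P(g_i>x)\le C\,x^{-\alpha}\qquad(x\ge1), \tag{4}$$
where $c,C>0$ and $\alpha>1$. The directions are unit vectors with a common **isotropic** law, meaning $\mathbf E\,u_iu_i^T=I/K$. We write $a\ll b$ for $a/b\to0$.

**Theorem 4.** *In this model, let $N\to\infty$ with $K=K(N)\le N$. Each statement holds with probability tending to one.*

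*(a) If $K\ll N^{1-1/\alpha}$, the population is cancellable, whatever the isotropic law.*

*(b) If $K\gg N^{1-1/\alpha}$ and the directions are uniform on the $K$ coordinate vectors, it is not cancellable.*

*(c) If $\alpha<2$, $K\ll N^{2-2/\alpha}$, and the directions are uniform on the sphere, it is cancellable.*

*(d) If $\alpha<2$ and $K\gg N^{2-2/\alpha}$, it is not cancellable, whatever the isotropic law.*

The two direction laws are readout analogues of pure and mixed selectivity [8]. For $1<\alpha<2$, mixing squares the order of the number of dimensions that can be denoised. At $\alpha=3/2$, for example, it rises from $N^{1/3}$ to $N^{2/3}$.

### When cancellation fails, the optimum is hard to approximate

Let $\Delta^*$ be the smallest loss over all correlations. For a scalar stimulus, (1) decides at once whether $\Delta^*=0$. One might hope for a comparable formula for its value, or a refinement of the sign rule that is always nearly optimal.

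Recall the Exponential Time Hypothesis (ETH), which states that 3-SAT requires exponential time.

**Theorem 5.** *Let $K=1$ and $C^n_{ii}=1$, with rational $C^\mu\succ0$ and $L$ given as input.*

*(a) It is NP-hard to approximate $\Delta^*$ within any fixed factor below $\pi/2$.*

*(b) Assume ETH and fix $0<\varepsilon<1/2$. No polynomial-time algorithm approximates $\Delta^*$ within a factor $\exp((\log N)^\varepsilon)$. In particular, none achieves a constant factor.*

The loss of a given correlation matrix is easy to evaluate, so the same limits apply to finding nearly optimal correlations. The instances can be realized with zero noise-free error, in which case $\Delta^*$ is the entire decoding error.

## Discussion

### Summary

- The threshold $1/2$ holds in every dimension when a neuron's share is measured by its Lewis weight. The converse holds only at $K/(K+1)$.
- Denoising every feature separately guarantees removal of only a fraction of about $2/\sqrt K$ of the noise jointly.
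- With power-law gains, the cancellable dimension depends on how the readout mixes features.
- Under standard complexity assumptions, no efficient rule is nearly optimal for all populations, even for scalar stimuli.

### Relationship to previous work

The coding problem, the condition $\rho Q=0$, and the scalar results come from [3]. As a statement about correlation matrices, (1) goes back to Ledermann, to Grone, Pierce and Watkins, and to Delorme and Poljak; see [4, Theorem 3.4]. Large benefits from strong correlations were also found in [9].

Two ingredients of our proofs come from [4]. Lemma 6 builds on their use of diagonal dual certificates. The construction for Theorem 2 adapts their projected diagonal matrices, with an oblique projection in place of their orthogonal one. We know of no earlier use of Lewis weights for this problem.

By [4, Proposition 3.1], cancellability is equivalent to exact recovery of the column space of $Q$ by minimum trace factor analysis. It is also equivalent to an ellipsoid fitting property of the orthogonal complement. Theorem 1 thus improves the coherence guarantee for both problems. Sharp thresholds for random ellipsoid fitting were recently obtained in [10,11]. Those results cover Gaussian $Q$, whereas the thresholds in Theorem 4 are set by the largest gains.

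Theorem 5 reduces from two norm problems whose hardness was proved in [12,13]. Our contribution is to show that both arise within scalar population coding.

### Limitations and extensions

We allow all correlation matrices. Prescribed spike-count distributions or private noise would shrink this set. Our impossibility results would persist, but the existence results need not. Noise inherited from upstream also cannot be removed [14].

For a given $Q$, cancellability is a semidefinite feasibility problem. Our criteria identify features of $Q$ that control it, but they do not decide every instance. Theorem 4 gives orders of growth without leading constants. Theorem 5 is a worst-case statement and leaves room for efficient methods on structured tuning curves.

### Experimental implications

Lewis weights depend only on tuning, variances and the stimulus ensemble. They can therefore be estimated without simultaneous recordings. If a circuit cannot produce correlations as large as the lower bound in Theorem 2, it cannot achieve exact cancellation. The weights do depend on which neurons are included, so conclusions apply to the population actually being read out.

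## Methods

| Symbol | Meaning |
|---|---|
| $Q$, $q_i$ | noise-scaled readout and its rows |
| $\Phi$, $\Delta$ | residual fraction and OLE loss |
| $w_i$, $t_i$ | Lewis weight and dominance of neuron $i$ |
| $E_S$ | matrix whose columns are the coordinate vectors $e_j\in\mathbb R^N$, $j\in S$ |
| $\lvert v\rvert$ | Euclidean norm of $v$ |

### Preliminary facts

Completing the square gives
$$\Delta=\min_{a\in\mathbb R^{N\times K}}\mathrm{tr}\big[(a-A)^TC^\mu(a-A)+a^TC^na\big]. \tag{5}$$
Taking $a=A$ shows that $\Delta\le\mathrm{tr}(Q^T\rho Q)$.

If $\rho Q=0$, then $q_j=-\sum_{i\ne j}\rho_{ji}q_i$. Hence every cancellable population satisfies
$$|q_j\cdot y|\le r^*\sum_{i\ne j}|q_i\cdot y|\quad\text{for all }j,y,\qquad\text{with } r^*\le1. \tag{6}$$

The next lemma reduces the construction of correlations to a task involving at most $K$ distinguished neurons at a time.

**Lemma 6.** *Let $R\ge0$. Suppose that, for every nonempty set $S$ with $(q_j)_{j\in S}$ linearly independent, there is a matrix $X\in\mathbb R^{N\times S}$ such that*

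1. *$Q^TX=0$;*
2. *$X_{jj}\ge R$ for $j\in S$;*
3. *every row of $X$ indexed outside $S$ has norm at most $1$.*

*Then $\Phi\le(1-R)_+^2$.*

*Proof.* Let $G$ range over the positive semidefinite matrices with $\mathrm{tr}(GQ^TQ)=1$. This set and the set of correlation matrices are compact and convex. By the minimax theorem,
$$\Phi=\min_\rho\max_G\mathrm{tr}(GQ^T\rho Q)=\max_G\min_\rho\mathrm{tr}(QGQ^T\rho).$$
Fix $G$ and put $M=QGQ^T$, so that $M\succeq0$ and $\mathrm{tr}\,M=1$. Since $\rho=I$ is strictly feasible, semidefinite duality gives
$$\min_\rho\mathrm{tr}(M\rho)=\max\Big\{\sum_id_i:\ \mathrm{diag}(d)\preceq M\Big\}.$$

Take a feasible $d$ and let $S=\{j:d_j>0\}$. If $S$ is empty, then $\sum_id_i\le0$. Otherwise the vectors $(q_j)_{j\in S}$ are independent. Indeed, a nonzero $z$ supported on $S$ with $Q^Tz=0$ would give $0<\sum_id_iz_i^2\le z^TMz=0$.

Take the corresponding $X$, and set $\gamma=(1-R)_+$ and $V=X+\gamma E_S$. The rows $V_i$ have norm at least $1$ where $d_i>0$, and at most $1$ where $d_i\le0$. Since $MX=0$,
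$$\sum_id_i\le\sum_id_i|V_i|^2\le\mathrm{tr}(V^TMV)=\gamma^2\sum_{j\in S}M_{jj}\le\gamma^2.\qquad\blacksquare$$

**Lemma 7.** *Any $C^\mu\succ0$ and $A\ne0$ arise from a population with unit noise variances and zero noise-free error, in which every correlation matrix is available. If $C^\mu=\lambda I$, then for every $\rho$,*
$$\frac{\Delta(\rho)}{\Delta(I)}\ge\frac{\lambda}{\lambda+N}\cdot\frac{\mathrm{tr}(Q^T\rho Q)}{\mathrm{tr}(Q^TQ)} .$$

*Proof.* Let the mean response $\mu$ be uniform on the $2N$ points $\pm\sqrt N(C^\mu)^{1/2}f_l$, where $(f_l)$ is an orthonormal basis. Put $s=A^T\mu$. For a generic basis the $2N$ values of $s$ are distinct, so $\mu$ is a function of $s$. Its covariance is $C^\mu$, and $L=C^\mu A$. Add independent Gaussian noise with covariance $\rho$.

Here $Q=A$. If $C^\mu=\lambda I$, then $\Delta(\rho)=\mathrm{tr}[Q^T\lambda\rho(\lambda I+\rho)^{-1}Q]$. The bound follows because the eigenvalues of $\rho$ lie in $[0,N]$ and $\Delta(I)\le\mathrm{tr}(Q^TQ)$. $\blacksquare$

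Our lower bounds on $\Phi$ are all proved for the trace ratio in Lemma 7. They therefore transfer to the OLE loss as $\lambda\to\infty$.

### Proof of Theorem 1: the Lewis weight thresholds

We choose coordinates adapted to the weights, construct the matrices required by Lemma 6, and then give the extremal examples.

**Coordinates.** The quantities $\Phi,r^*,\nu,t_i,w_i$ are unchanged by an invertible linear map of the $q_i$. Apply the map $(\sum_lq_lq_l^T/w_l)^{-1/2}$. By (2), we then have
$$q_i=w_i\theta_i,\qquad|\theta_i|=1,\qquad\sum_iw_i\theta_i\theta_i^T=I. \tag{7}$$
Conversely, positive numbers satisfying (7) solve (2).

Let $W=\mathrm{diag}(w_i)$ and let $\Theta$ have rows $\theta_i$. Then $Q=W\Theta$, and
$$P=W^{1/2}\Theta\Theta^TW^{1/2}$$
is an orthogonal projection with $P_{ii}=w_i$.

**The bound in (a).** Let $S$ index independent vectors. The principal block $P_{SS}$ is then positive definite. Define
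$$X=W^{-1/2}(I-P)E_SP_{SS}^{-1/2}.$$
Since $\Theta^TW^{1/2}(I-P)=0$, we have $Q^TX=0$.

For $i\notin S$, row $i$ of $X$ has squared norm
$$\frac{P_{iS}P_{SS}^{-1}P_{Si}}{w_i}\le\frac{P_{ii}}{w_i}=1,$$
because Schur complements of a positive semidefinite matrix are positive semidefinite.

For $j\in S$, we have $X_{jj}=w_j^{-1/2}[f(P_{SS})]_{jj}$, where $f(z)=z^{-1/2}-z^{1/2}$. This function is convex on $(0,\infty)$. Jensen's inequality in an eigenbasis of $P_{SS}$ gives $[f(P_{SS})]_{jj}\ge f(P_{jj})$. Therefore
$$X_{jj}\ge\frac{1-w_j}{w_j}\ge\frac{1-w}{w}=:R.$$
Lemma 6 yields $\Phi\le(2-1/w)_+^2$.

**The dimension in (a).** Suppose $w<1/2$, so $R>1$. The cone $\mathcal K=\{Y\succeq0:YQ=0\}$ has dimension $\frac12(N-K)(N-K+1)$.

Let $D$ be diagonal with entries in $[1,R]$. The matrices $D^{-1}X$ verify Lemma 6 for $DQ$, with $1$ in place of $R$. Hence $\rho DQ=0$ for some correlation matrix $\rho$, and $D\rho D\in\mathcal K$.

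The cone $\mathrm{diag}(\mathcal K)$ thus contains $[1,R^2]^N$, so the all-ones vector lies in its interior. Two consequences follow. First, the diagonal map has rank $N$ on the span of $\mathcal K$. Second, the all-ones vector is the image of a relative interior point of $\mathcal K$, because linear maps carry relative interiors of convex sets onto relative interiors [15, Theorem 6.6]. Its fiber therefore has dimension $\dim\mathcal K-N$.

**Part (b).** Choose $j$ with $w_j=w$. By (7),
$$\sum_{i\ne j}w_i=K-w,\qquad\sum_{i\ne j}w_i(\theta_i\cdot\theta_j)^2=1-w.$$
Use (6) with $y=\theta_j$, followed by Cauchy–Schwarz:
$$w\le r^*\sum_{i\ne j}w_i|\theta_i\cdot\theta_j|\le r^*\sqrt{(K-w)(1-w)}. \tag{8}$$
Squaring and using $r^*\le1$ gives $w\le K/(K+1)$.

**Part (c).** Fix $w\in(0,1)$ and an integer $n\ge(1-w)/w$. The **axis population** has, for each $k\le K$, one neuron with vector $we_k$ and $n$ neurons with vector $\frac{1-w}{n}e_k$. It satisfies (7), with largest weight $w$.

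Suppose $w>1/2$. By the triangle inequality, each coordinate of the readout noise has standard deviation at least $2w-1$. Thus, for every $\rho$,
$$\frac{\mathrm{tr}(Q^T\rho Q)}{\mathrm{tr}(Q^TQ)}\ge\frac{(2w-1)^2}{w^2+(1-w)^2/n}.$$
The right side tends to $(2-1/w)^2$ as $n\to\infty$.

Now let $w\le K/(K+1)$. Take the $K+1$ unit vertices of a centered regular simplex. In each of these directions, place neurons of total weight $K/(K+1)$, with one of weight $w$ and none larger. Then (7) holds and $\sum_iq_i=0$. The all-ones correlation matrix cancels the noise. $\blacksquare$

**Comparison with coherence.** In the coordinates (7), $Q^TQ=\sum_iw_i^2\theta_i\theta_i^T\preceq wI$. A neuron of weight $w$ therefore has $q_j^T(Q^TQ)^{-1}q_j\ge w$, which proves (3). In the axis population, $\nu=w^2/(w^2+(1-w)^2/n)$. For any fixed $w$, however small, this tends to $1$ as $n\to\infty$.

### Proof of Theorem 2: strength of cancelling correlations

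The population is cancellable by Theorem 1, and the lower bound is (8). Put $\eta=w/(1-w)^2$. If $2\eta\ge1$, the upper bound is immediate, so assume $\eta<1/2$.

In the coordinates (7), define
$$B=I-\Theta Q^T,\qquad\rho=B\,\mathrm{diag}(d)\,B^T,\qquad d_i\ge0.$$
Then $\rho\succeq0$. Also $\Theta^TQ=I$, so $B^TQ=0$ and $\rho Q=0$.

The conditions $\rho_{ii}=1$ read
$$d_i=\frac{1-\sum_{l\ne i}d_lw_l^2(\theta_i\cdot\theta_l)^2}{(1-w_i)^2}. \tag{9}$$
On the box $[0,(1-w)^{-2}]^N$ we have $d_lw_l\le\eta$. By (7), the sum in (9) then lies in $[0,\eta]$. The right side of (9) thus maps the box continuously into itself, and Brouwer's theorem supplies a solution.

For $i\ne j$,
$$\rho_{ij}=\theta_i^T\Big[\sum_ld_lw_l^2\theta_l\theta_l^T-(d_iw_i+d_jw_j)I\Big]\theta_j.$$
The matrix in brackets has eigenvalues in $[-2\eta,\eta]$. Hence $|\rho_{ij}|\le2\eta$. $\blacksquare$

**Examples.** In the axis population with $w\le1/2$, (6) gives $r^*\ge w/(1-w)$. For the other extreme, let $K$ be a power of two, and let $O$ be a $K\times K$ Hadamard matrix divided by $\sqrt K$. Take
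$$Q=\frac12\begin{pmatrix}I\\O\end{pmatrix},\qquad\rho=\begin{pmatrix}I&-O^T\\-O&I\end{pmatrix}.$$
All Lewis weights equal $1/2$, and $\rho$ is a cancelling correlation matrix. Hence $r^*\le K^{-1/2}=2w/\sqrt K$.

### Proof of Theorem 3: the cost of joint decoding

**Upper bound.** If $\tau=\infty$, the claim is just $\Phi\le1$. Otherwise, consider the compact convex set $t_j\sum_{i\ne j}[-q_i,q_i]$. Its support function is $t_j\sum_{i\ne j}|q_i\cdot y|$, so it contains $q_j$. There is therefore a vector $z^{(j)}$ with
$$Q^Tz^{(j)}=0,\qquad z^{(j)}_j=1,\qquad|z^{(j)}_i|\le t_j\quad(i\ne j).$$

Given an independent set $S$, let $X$ have columns $z^{(j)}/\tau$ for $j\in S$. Since $|S|\le K$, each row outside $S$ has squared norm at most $\sum_{j\in S}t_j^2/\tau^2\le1$. Lemma 6 applies with $R=1/\tau$.

**Extremal populations.** Prescribe $b_1,\dots,b_K>0$, with minimum $b$. Let $n\ge\max(K,b^{-2})$ be a power of two. Let $H$ consist of $K$ columns of an $n\times n$ Hadamard matrix, so its entries are $\pm1$ and $H^TH=nI$. Set
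$$Q=\begin{pmatrix}\mathrm{diag}(b_1,\dots,b_K)\\H/n\end{pmatrix}.$$

The identity $y=H^T(Hy)/n$ gives $\|Hy\|_1/n\ge\|y\|_\infty$. Thus $t_j\le b_j$ for $j\le K$, and $y=e_j$ gives equality. For any other neuron, the numerator in the definition of dominance is at most $\|y\|_1/n$, and the denominator is at least $b\|y\|_1$. Its dominance is at most $1/(nb)\le b$. The $K$ largest dominances are therefore the prescribed ones.

Write any correlation matrix as $\rho=VV^T$, where $V$ has unit rows. Split $V$ into its first $K$ rows $V'$ and the remainder $V''$. In the Frobenius norm,
$$\|\mathrm{diag}(b_1,\dots,b_K)V'\|_F=\tau,\qquad\|H^TV''/n\|_F\le\frac{\sqrt n\cdot\sqrt n}{n}=1.$$
It follows that $\|Q^TV\|_F\ge(\tau-1)_+$, and so
$$\frac{\mathrm{tr}(Q^T\rho Q)}{\mathrm{tr}(Q^TQ)}\ge\frac{(\tau-1)_+^2}{\tau^2+K/n}.$$
Letting $n\to\infty$ proves sharpness. Finally, if all $t_j\le1$ then $\tau\le\sqrt K$, with equality in the example with $b_1=\dots=b_K=1$. $\blacksquare$

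### Proof of Theorem 4: cancellable dimension of random populations

We first bound the Lewis weights without solving (2).

**Lemma 8.** *If $\sum_iq_iq_i^T/|q_i|\succeq\kappa I$ with $\kappa>0$, then $w_i\le|q_i|/\kappa$ for every $i$.*

*Proof.* Let $\beta=\max_iw_i/|q_i|$. Then $\sum_iq_iq_i^T/w_i\succeq(\kappa/\beta)I$. By (2), $w_i^2\le\beta|q_i|^2/\kappa$ for all $i$. Hence $\beta^2\le\beta/\kappa$. $\blacksquare$

We use $O_P$ for boundedness in probability. For fixed $z>0$ and large $N$, (4) gives
$$P\big(\max_ig_i>zN^{1/\alpha}\big)\le Cz^{-\alpha},\qquad P\big(\max_ig_i\le zN^{1/\alpha}\big)\le e^{-cz^{-\alpha}}. \tag{10}$$
Put $\tilde g_i=\min(g_i,1)$ and $m=\mathbf E\,\tilde g_i>0$.

**Part (a).** We use the matrix Chernoff bound [16]. If independent $K\times K$ matrices satisfy $0\preceq Y_i\preceq I$ and $\sum_i\mathbf EY_i=\ell I$, then
$$P\Big(\lambda_{\min}\Big(\sum_iY_i\Big)\le\ell/2\Big)\le Ke^{-\ell/8}.$$
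Take $Y_i=\tilde g_iu_iu_i^T$ and $\ell=mN/K$. The failure probability tends to zero because $N/K\gg N^{1/\alpha}$.

Since $q_iq_i^T/|q_i|\succeq Y_i$, Lemma 8 shows that, with probability tending to one, $Q$ has rank $K$ and
$$w\le\frac{2K\max_ig_i}{mN}.$$
By (10), this is $O_P(KN^{1/\alpha-1})$, which tends to zero. Theorem 1 applies.

**Parts (b) and (d).** Let $j$ be the first index with the largest gain. By (6) with $y=u_j$, cancellation requires
$$g_j\le\sum_{i\ne j}g_i|u_i\cdot u_j|.$$
The directions are independent of the gains. The right side therefore has expectation at most $N\xi\,\mathbf Eg_1$, where $\xi=\mathbf E|u_1\cdot u_2|$.

By Markov's inequality and (10), the requirement fails with probability tending to one whenever $N\xi\ll N^{1/\alpha}$. For coordinate directions, $\xi=1/K$, which proves (b). For any isotropic law, $\xi^2\le\mathbf E(u_1\cdot u_2)^2=1/K$, which proves (d).

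**Part (c).** For a unit vector $y$, the variable $Z=u_1\cdot y$ has $\mathbf EZ^2=1/K$ and $\mathbf EZ^4\le3/K^2$. Hölder's inequality gives
$$\mathbf E|Z|\ge\frac{(\mathbf EZ^2)^{3/2}}{(\mathbf EZ^4)^{1/2}}\ge\frac1{\sqrt{3K}}.$$
Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [17, Lemma 6.3 and Theorem 4.12] each cost a factor of two, and give
$$\mathbf E\sup_{|y|=1}\Big|\sum_i\big(\tilde g_i|u_i\cdot y|-m\,\mathbf E|Z|\big)\Big|\le4\,\mathbf E\Big|\sum_i\epsilon_i\tilde g_iu_i\Big|\le4\sqrt N.$$

Here $K\ll N$, so $\sqrt N\ll N/\sqrt K$. Each term $\tilde g_i|u_i\cdot y|$ is at most $1$. Hence, with probability tending to one,
$$\sum_{i\ne j}|q_i\cdot y|\ge\frac{mN}{2\sqrt K}\qquad\text{for all }j\text{ and all unit }y.$$
On this event $Q$ has rank $K$, and $\tau^2\le4K\sum_jg_j^2/(mN)^2$.

For $\alpha<2$, (4) gives $\mathbf E[g_1^2\,\mathbf 1\{g_1\le x\}]=O(x^{2-\alpha})$. Truncating at $x=zN^{1/\alpha}$ and using (10) and Markov's inequality, we obtain $\sum_jg_j^2=O_P(N^{2/\alpha})$. Thus $\tau^2=O_P(KN^{2/\alpha-2})$, which tends to zero. Theorem 3 applies. $\blacksquare$

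### Proof of Theorem 5: hardness for scalar stimuli

We first show that, when (1) fails, some optimum has all correlations equal to $\pm1$. We then encode hard problems in the choice of signs.

**Lemma 9.** *Let $K=1$ and $C^n_{ii}=1$. If $A$ violates (1), then*
$$\Delta^*=\min_{u\in\{\pm1\}^N}\frac{(A\cdot u)^2}{1+u^T(C^\mu)^{-1}u}. \tag{11}$$

*Proof.* Let $(a,\rho)$ jointly minimize the expression in (5). A minimizer exists because $C^\mu\succ0$ and the correlation matrices form a compact set. Put $\delta(a)=2\|a\|_\infty-\|a\|_1$, so that $\delta(A)>0$.

Suppose $\delta(a)<0$. Moving $a$ slightly toward $A$ preserves this inequality and strictly decreases the first term of (5). By (1), the second term can then be made zero. This contradicts minimality, so $\delta(a)\ge0$.

The triangle inequality now gives $a^T\rho a\ge\delta(a)^2$. Equality holds for $\rho=uu^T$, where $u$ agrees with the sign of $a$ at one coordinate of largest magnitude and opposes it elsewhere. Some matrix $uu^T$ is therefore optimal. By the Sherman–Morrison formula, the loss of any $uu^T$ is the ratio in (11). $\blacksquare$

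In both reductions we specify $A$ and $(C^\mu)^{-1}$, and set $L=C^\mu A$. All of these data are rational and computable in polynomial time.

**Part (a).** Briët, Regev and Saket proved that, for $M\succeq0$, it is NP-hard to approximate
$$\mathrm{OPT}(M)=\max_{u\in\{\pm1\}^N}u^TMu$$
within any fixed factor below $\pi/2$ [12, Theorem 1.3, stated there for the square root].

Given $M\ne0$, take $A=e_1$ and $(C^\mu)^{-1}=I+\beta M$. By Lemma 9,
$$1/\Delta^*=N+1+\beta\,\mathrm{OPT}(M).$$
Averaging over $u$ shows that $\mathrm{OPT}(M)\ge\mathrm{tr}\,M$. Choose $\beta=(N+1)/(\zeta\,\mathrm{tr}\,M)$ for a small rational $\zeta>0$. Then $1/(\beta\Delta^*)$ is within a factor $1+\zeta$ of $\mathrm{OPT}(M)$, which proves (a).

**Part (b).** For an $n\times n$ matrix $M$, let $\|M\|_{2\to4}=\max_{|y|=1}\|My\|_4$. Barak et al. proved that, under ETH and for each $0<\varepsilon<1/2$, this norm has no polynomial-time approximation within a factor $\exp((\log n)^\varepsilon)$ [13, Theorems 2.5 and 9.4].

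Let $M\ne0$. Let $T_k$ be the maximum, over unit $y$, of the sum of the $k$ largest absolute entries of $My$. Put $T=\max_{k\le n}k^{-3/4}T_k$. Then
$$T\le\|M\|_{2\to4}\le(1+\ln n)^{1/4}\,T. \tag{12}$$
The first inequality is Hölder's. For the second, the $k$th largest absolute entry of $My$ is at most $T_k/k\le Tk^{-1/4}$, and we sum fourth powers.

Let $G=(M^T,\,-M^T)$ and define
$$h_k=\max_{z\in\{0,1\}^{2n}}\frac{|Gz|}{k+\|z\|_1}.$$
The vector $Gz$ is a signed sum of at most $\|z\|_1$ distinct rows of $M$. Hence $|Gz|\le\max(1,\|z\|_1/k)\,T_k$. Moreover, some $z$ with $\|z\|_1=k$ has $|Gz|=T_k$. Therefore
$$\frac{T_k}{2k}\le h_k\le\frac{T_k}{k}. \tag{13}$$

For each $k\le n$, build a population of $N=2n+1$ neurons, indexed by $0,\dots,2n$. Put $z_i(u)=(u_0-u_i)/2$ for $i\ge1$, and let $F$ be the matrix of the linear map $u\mapsto Gz(u)$. Take
$$A=\big(k+n,-\tfrac12,\dots,-\tfrac12\big),\qquad(C^\mu)^{-1}=I+\beta F^TF,\qquad\beta=\frac{(N+1)(n+1)^2}{\max_{ij}M_{ij}^2}.$$
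This $A$ violates (1). In (11) we may assume $u_0=1$. Then $z(u)$ ranges over $\{0,1\}^{2n}$ and $A\cdot u=k+\|z\|_1$, so
$$\frac1{\Delta^*}=\max_{z\in\{0,1\}^{2n}}\frac{N+1+\beta|Gz|^2}{(k+\|z\|_1)^2}.$$
Taking $z$ with a single nonzero entry gives $h_k\ge\max_{ij}|M_{ij}|/(n+1)$, and hence $\beta h_k^2\ge N+1$. It follows that
$$\beta h_k^2\le1/\Delta^*\le2\beta h_k^2. \tag{14}$$

Suppose $\Delta^*$ can be approximated within a factor $\Lambda$ in polynomial time. Run the algorithm on these $n$ populations. By (12)–(14), we obtain an approximation of $\|M\|_{2\to4}$ within a factor $O(\Lambda^{1/2}(\log n)^{1/4})$. For $\Lambda=\exp((\log N)^\varepsilon)$ and large $n$, this is less than $\exp((\log n)^\varepsilon)$, contradicting ETH. $\blacksquare$
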